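# A Second Implicit Regularization of AdaDelta

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the AdaDelta flow on locally Lipschitz, positively homogeneous, definable networks, with one decay schedule $\rho(t)$ shared by all parameters. If the memory $m(t)=\exp(-\int_0^t(1-\rho))$ vanishes, the limit directions are known to be Karush-Kuhn-Tucker (KKT) points of Euclidean margin maximization, as for gradient flow. We show that the schedule nevertheless decides which KKT points can be reached. Exactly when $\int^\infty m(t)\,dt/(t\log t)$ diverges, every limit direction must also be stationary, within the KKT set, for a second quadratic objective. With suitably initialized averages, this removes duplicate neurons and reduces deep linear networks to a single path.

We also locate where directional convergence ends. On semialgebraic networks it holds whenever $m(t)=O((\log\log\log t)^\gamma/\log\log t)$ with $\gamma<2$. For every $\gamma>2$ it can fail, with a nondecreasing schedule and two parameters. This contradicts two published directional convergence theorems as they are stated.

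## 1 Introduction

An overparameterized network can fit its data in many ways, and the optimizer determines which one is returned. For homogeneous classifiers, much is known about this *implicit regularization*. Extending the linear theory of Soudry et al. (2018), Lyu and Li (2020) and Ji and Telgarsky (2020) proved that gradient flow, once it separates the data, converges in direction to a KKT point of Euclidean margin maximization.

Wang, Meng, Chen, and Liu (2021) carried this description over to flows whose coordinatewise learning rates, the *adapter*, tend to a common value with bounded variation. Englert, Lazić, and Semler (2024) showed that the adapter of AdaDelta (Zeiler, 2012) is of this kind, even if its decay coefficient $\rho(t)$ tends to 1, provided $\int(1-\rho)=\infty$. They concluded that such schedules leave the implicit regularization unchanged.

However, KKT points of overparameterized networks often come in continuous families. A ReLU neuron can be split into two parallel copies, in any proportion, without changing the norm or the outputs. Knowing the margin problem therefore leaves a question open:

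*When AdaDelta forgets its past completely but slowly, does it still settle on one KKT point, and does the schedule influence which one?*

**Our contributions.** We answer this for the usual form of the algorithm, in which all parameters share one decay coefficient and one stability term.

- We characterize the schedules under which AdaDelta breaks ties among KKT points by a second objective, and we give that objective explicitly. No convexity, smoothness, or nondegeneracy is assumed.
- We show that the second objective can prune duplicate neurons.
- We find the critical exponent for directional convergence on semialgebraic networks. The convergent range includes non-integrable perturbations of gradient flow.
- Beyond that exponent, we construct a trajectory whose prediction on a test input changes sign forever. It refutes the directional convergence assertions of Englert et al. (2024, Theorem 2) and Wang et al. (2021, Theorem 3). Their rates, and the KKT property of limit directions, are unaffected.

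**Further related work.** Adaptivity can change the margin problem itself. AdaGrad leads to a weighted Euclidean margin (Qian and Qian, 2019). Adam without a stability term leads to the $\ell_\infty$ margin (Zhang, Zou, and Cao, 2024) or, under slower learning rate decay, to a trajectory-dependent weighted Euclidean margin (Gronich and Vardi, 2026). Those weights come from an anisotropic limit of the adapter. Here the limit is isotropic, and the effect comes from the direction in which it is approached.

Selection among minimizers by a non-integrable vanishing penalty is classical for convex functions (Cominetti, Peypouquet, and Sorin, 2008; Attouch and Czarnecki, 2010). Li, Wang, and Arora (2022) describe a drift along nondegenerate manifolds of minimizers in a small learning rate limit. Kunin et al. (2021) study how training dynamics interact with symmetries.

Our convergence proof borrows two ideas. One is to add the tail of a forcing term to the energy, as Huang and Takáč (2001) do under a decay condition that makes the forcing integrable. The other is to apply a second gradient inequality to a rescaled energy, as in Kurdyka, Mostowski, and Parusiński (2000).

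## 2 Preliminaries

**Basic notation.** Products, quotients, functions, and inequalities of vectors are componentwise. We write $\partial$ for the Clarke subdifferential, $\mathbb S^{p-1}$ for the unit sphere, and $P_u$ for the orthogonal projection onto $u^\perp$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Relations involving derivatives hold almost everywhere.

**Predictor and loss functions.** Given a predictor $\Phi$ with parameters $w\in\mathbb R^p$ and $n$ examples with labels $\pm1$, let
$$q_i(w)=y^{(i)}\Phi(w,x^{(i)}),\qquad \mathcal L(w)=\sum_i\ell(q_i(w)),$$
where $\ell(z)$ is $e^{-z}$ or $\log(1+e^{-z})$.

**Assumption 1.** *The $q_i$ are locally Lipschitz, positively homogeneous of degree $L>0$, and definable in an o-minimal structure that contains the exponential function.*

The network is *semialgebraic* if the $q_i$ are. This covers linear, convolutional, ReLU, Leaky ReLU, polynomial, and max-pooling layers.

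We use the following standard facts (see Lyu and Li, 2020). First, $\partial\mathcal L\subseteq\sum_i\ell'(q_i)\partial q_i$. Second, $\partial q_i$ is homogeneous of degree $L-1$, and $\langle\zeta_i,w\rangle=Lq_i(w)$ for $\zeta_i\in\partial q_i(w)$. Third, along locally absolutely continuous curves, $\mathcal L$ obeys the chain rule with any subgradient (Davis et al., 2020, Theorem 5.8).

**AdaDelta flow trajectories.** Fix $\epsilon>0$ and a measurable schedule $\rho:[0,\infty)\to[0,1]$. Following Englert et al. (2024), a *trajectory* consists of locally absolutely continuous curves $g,h,w$ in $\mathbb R^p$ with
$$g'=(1-\rho)(G^2-g),\qquad h'=(1-\rho)\big((w')^2-h\big),\qquad w'=-\beta G, \tag{1}$$
where $G(t)\in\partial\mathcal L(w(t))$ and $\beta=\sqrt{(\epsilon+h)/(\epsilon+g)}$. Put $R(t)=\int_0^t(1-\rho)$, and call $m=e^{-R}$ the *memory*.

**Assumption 2.** *(i) $m(t)\to0$. (ii) $g(0),h(0)\ge0$. (iii) $\mathcal L(w(t_0))<\ell(0)$ for some $t_0$.*

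These are the assumptions of Englert et al. For $t\ge\tau$,
$$g(t)=\frac{m(t)}{m(\tau)}g(\tau)+\int_\tau^t\frac{m(t)}{m(r)}(1-\rho(r))\,G(r)^2\,dr, \tag{2}$$
where the weights in the integral total $1-m(t)/m(\tau)$. A similar formula holds for $h$, so $g,h\ge0$. We call the schedule *slow* if
$$\int_3^\infty\frac{m(t)}{t\log t}\,dt=\infty .$$

**KKT directions and symmetries.** Let $\mathcal K\subseteq\mathbb S^{p-1}$ be the set of directions of KKT points of
$$\text{minimize }\tfrac12\|w\|^2\quad\text{subject to } q_i(w)\ge1\text{ for all }i .$$
Equivalently, $u\in\mathcal K$ if $\min_iq_i(u)>0$ and some convex combination of subgradients of the minimal $q_i$ is parallel to $u$. This set is definable.

A *limit direction* is a limit point of $u(t)=w(t)/\|w(t)\|$. A *local symmetry* at $\bar u$ is a skew-symmetric matrix $X$ such that $q_i(e^{rX}w)=q_i(w)$ for all $i$, all $w$ near $\bar u$, and all small $r$.

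**Stratifications and gradient inequalities.** A *stratification* is a finite partition into definable $C^1$ submanifolds. The next two results hold in every o-minimal structure.

**Proposition 1.** *The following stratifications exist, and can be chosen so that finitely many given definable sets are unions of strata.*

*(a) (Bolte et al., 2007.) For a locally Lipschitz definable $q$: one on whose strata $q$ is $C^1$, with derivative $\langle\zeta,\nu\rangle$ in each tangent direction $\nu$, for every $\zeta\in\partial q$.*

*(b) (Loi, 1997.) For a continuous definable real function $\Lambda$ on a compact set: one on whose strata $\Lambda$ is $C^1$ of constant rank, and which satisfies Thom's condition. To state it, call a vector at $x$ level if it is tangent to the stratum of $x$ and annihilated by $D\Lambda$. If $x_k\to x$, then along a subsequence every level vector at $x$ is a limit of level vectors at $x_k$.*

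*(c) (van den Dries and Miller, 1996.) For a continuous definable map on a compact set: stratifications of its domain and image such that each stratum is mapped submersively onto a stratum.*

A *gauge* is a continuous nonincreasing function $\theta:(0,\infty)\to(0,\infty)$ that is integrable near 0. We set $\theta(0)=\infty$.

**Proposition 2** (Kurdyka, 1998; Bolte et al., 2007)**.** *Let $\Gamma$ be a definable $C^1$ function on a bounded definable submanifold. There is a gauge with $\theta(|\Gamma|)\|\nabla\Gamma\|\ge1$ wherever $|\Gamma|$ is positive and small enough. If $\Gamma$ is semialgebraic, one can take $\theta(r)=Cr^{-a}$ with $a<1$.*

## 3 Main results

The second objective is
$$Q(u)=\frac L4\langle u,d_\infty u\rangle,\qquad\text{where}\quad d_\infty=\frac{h(0)-g(0)}{\epsilon}\exp\int_0^\infty\frac{(1-\rho)G^2}{\epsilon+g}\,dt .$$
Lemma 6 shows that $d_\infty$ is finite and that $\beta^2=1+m\,(d_\infty+o(1))$.

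**Theorem 3.** *Under Assumption 1, there are a stratification of $\mathcal K$ and a Lebesgue null set $E\subset\mathbb R^p$, depending only on the network and data, with the following property. On every trajectory that satisfies Assumption 2 with a slow schedule, every limit direction $\bar u$ lies in $\mathcal K$, and:*

*(i) $\bar u$ is a critical point of $Q$ on its stratum;*

*(ii) $\langle d_\infty\bar u,X\bar u\rangle=0$ for every local symmetry $X$ at $\bar u$;*

*(iii) if $d_\infty\notin E$, then only finitely many points of $\mathcal K$ satisfy (i), and $u(t)$ converges to one of them.*

*For every schedule with $m\to0$ that is not slow, (i) and (ii) fail on some trajectory of a two-parameter network.*

Our second result concerns convergence for all $d_\infty$. Consider the condition
$$m(t)=O\!\left(\frac{(\log\log\log t)^\gamma}{\log\log t}\right). \tag{3}$$

**Theorem 4.** *(i) Suppose Assumptions 1 and 2 hold, the network is semialgebraic, and (3) holds with $\gamma<2$. Then the curve $u(t)$, $t\ge t_0$, has finite length and converges to a point of $\mathcal K$.*

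*(ii) Let $\gamma>2$. Train $\Phi(w,x)=w_1^2x_1+w_2^2x_2$ on the single input $(1,1)$ with label $1$, using either loss. There are a nondecreasing schedule satisfying (3) and a trajectory satisfying Assumption 2 for which both $(1,0)$ and $(0,1)$ are limit directions. In particular, the predicted label of $(1,-1)$ changes infinitely often.*

*Remark 5.* A schedule with $1-\rho(t)=1/(t\log t\log\log t)$ for large $t$ is slow and satisfies (3) with $\gamma=0$. On semialgebraic networks it thus guarantees both convergence and stationarity for $Q$.

If $h(0)=g(0)$, then $d_\infty=0$ and (1) is exactly gradient flow. The discrete algorithm does not preserve this equality: from zero averages, its first step gives $h=g\epsilon/(\epsilon+g)$.

We prove the positive statements through a sequence of lemmas, all under Assumptions 1 and 2. The negative statements are proved in Section 4. We begin with the way the adapter approaches 1.

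**Lemma 6.** *Each $\beta_j$ tends monotonically to 1, and*
$$\int_0^\infty\|G\|^2\le\frac{\mathcal L(w(0))}{\min\{1,\min_j\beta_j(0)\}}.$$
*The vector $d=(\beta^2-1)/m$ has monotone components, tends to $d_\infty$, and satisfies*
$$d_\infty=d(t)\Big(1+\frac{g(t)}\epsilon\Big)\exp\int_t^\infty\frac{(1-\rho)G^2}{\epsilon+g}. \tag{4}$$

*Proof.* Differentiation gives the identity of Englert et al. (2024, Lemma 5),
$$(\beta^2-1)'=-\frac{(1-\rho)\epsilon}{\epsilon+g}(\beta^2-1).$$
So $\beta_j$ is monotone and lies between $\beta_j(0)$ and 1. The integral bound follows from $\mathcal L'=-\langle G,\beta G\rangle$, and then (2) gives $g\to0$. Next,
$$d'=\frac{(1-\rho)g}{\epsilon+g}\,d=\Big(\frac{(1-\rho)G^2}{\epsilon+g}-(\log(\epsilon+g))'\Big)d .$$
The first form gives monotonicity. Integrating the second gives (4) with $\lim d$ on the left, and taking $t=0$ identifies this limit. Finally, $\beta^2-1=md\to0$. □

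For $t\ge t_0$, let $M=\ell^{-1}(\mathcal L(w))$, so that $q_i(w)\ge M\ge M(t_0)>0$. The $q_i$ are thus nonzero, and being Lipschitz at 0 they have $L\ge1$. Put
$$F=\frac M{\|w\|^L},\qquad\lambda=-\ell'(M),\qquad\omega=\lambda\|w\|^{L-2},\qquad\pi_i=\frac{\ell'(q_i(w))}{\ell'(M)} .$$
Then $-G=\lambda\|w\|^{L-1}\zeta$, where $\zeta=\sum_i\pi_i\zeta_i$ for some $\zeta_i\in\partial q_i(u)$. Consequently
$$u'=\omega P_u(\beta\zeta),\qquad(\log\|w\|)'=\omega\langle u,\beta\zeta\rangle,\qquad(\log M)'=\omega\langle\zeta,\beta\zeta\rangle/F. \tag{5}$$

We have $-\ell'=\varphi\circ\ell$, where $\varphi(x)$ is $x$ or $1-e^{-x}$. This $\varphi$ is subadditive, and $x/(1+x)\le\varphi(x)\le x$. Also $e^{-x}/2\le-\ell'(x)\le e^{-x}$ for $x\ge0$. Therefore
$$1\le\sum_i\pi_i\le1+e^{-M},\qquad\pi_i\le2e^{-(q_i(w)-M)}. \tag{6}$$
Since $\langle u,\zeta\rangle=L\sum_i\pi_iq_i(u)$, it follows that
$$0\le\langle u,\zeta\rangle-LF\le C\|w\|^{-L}. \tag{7}$$

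The following rates, and the moving norm in their proof, are due to Wang et al. (2021). We include the argument because we contradict another part of that work.

**Lemma 7.** *We have $F\to F_\infty>0$ and, for large $t$,*
$$\|w\|^L\asymp\log t,\qquad \omega\asymp\frac1{t\log t},\qquad \|G\|\asymp\frac{(\log t)^{1/L-1}}t .$$

*Proof.* Let $N=\langle u,u/\beta\rangle$ and $H=\log F-\frac L2\log N=\log M-\frac L2\log\langle w,w/\beta\rangle$. Then
$$H'=\omega\Big[\frac{\langle\zeta,\beta\zeta\rangle}F-\frac{L\langle u,\zeta\rangle}N\Big]+O(\|\beta'\|).$$
The bracket is nonnegative, because $N\langle\zeta,\beta\zeta\rangle\ge\langle u,\zeta\rangle^2\ge LF\langle u,\zeta\rangle$. The last term is integrable and $H$ is bounded above, so $H$ converges. As $N\to1$, we get $F\to F_\infty>0$.

Now $\|\zeta\|\asymp1$ by (6) and (7), so $M'\asymp e^{-M}M^{2-2/L}$. Integration gives $e^MM^{2/L-2}\asymp t$. Hence $M\asymp\log t$ and $\lambda\asymp t^{-1}(\log t)^{2/L-2}$, and the rates follow. □

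We now use the time $s=\int_{t_0}^t\omega\asymp\log\log t$, write a dot for $d/ds$, and consider only large $s$. The schedule is slow exactly when $\int m\,ds=\infty$. We write $O(s^{-\infty})$ for terms that are $O(s^{-k})$ for every $k$, such as $\|w\|^{-L}$. Define
$$f=\log\frac F{F_\infty},\qquad\phi=\frac{P_u\zeta}F,\qquad Q_s(u)=-\frac L{2m}\log\langle u,u/\beta\rangle .$$
Gradients of $Q$ and $Q_s$ are taken on the sphere. The next lemma says that $u$ ascends the log-margin plus $m$ times the second objective.

**Lemma 8.** *There are uniformly bounded, uniformly positive definite operators $A(s)$ on $u^\perp$ such that*
$$\dot u=A(\phi+m\nabla Q_s)+O(s^{-\infty}),\qquad\dot f=\langle\phi,\dot u\rangle+O(s^{-\infty}).$$
*Moreover, $\|Q_s-Q\|_{C^1}=O(m+\|d-d_\infty\|)$, and $\sup_u|\partial_sQ_s(u)|$ is integrable.*

*Proof.* Let $A\nu=FP_u(\beta\nu)$. Since $m\nabla Q_s=Lu-L(u/\beta)/N$, inequality (7) gives
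$$F(\phi+m\nabla Q_s)=\zeta-\frac{LF}N\,\frac u\beta+O(s^{-\infty}).$$
Multiplying by $\beta$ and projecting removes the middle term, so (5) gives the first equation. Also by (5), $\dot f=\langle\zeta-LFu,\beta\zeta\rangle/F$, and (7) gives the second.

On the sphere, the function $-\frac L{2m}\log\sum_ju_j^2(1+md_j)^{-1/2}$ is analytic in $(u,m,d)$ where $1+md>0$. This includes $m=0$, where it equals $\frac L4\langle u,du\rangle$. By Lemma 6, the curve $(m,d)$ stays in a compact part of that domain and has monotone components. The remaining claims follow. □

To apply Propositions 1 and 2, we use the Lagrangian
$$\Lambda(u,v)=\sum_iv_i^2q_i(u)\qquad\text{on }\mathbb S^{p-1}\times\mathbb S^{n-1}.$$
Stratify its domain as in Proposition 1(b), compatibly with the stratifications from (a) for all the $q_i$. For semialgebraic networks, choose semialgebraic strata. For any vector $(\nu,\nu')$ tangent to a stratum, any $\zeta_i\in\partial q_i(u)$, and any real $r$,
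$$D\Lambda(\nu,\nu')=\Big\langle\sum_iv_i^2\zeta_i,\nu\Big\rangle+2\sum_iv_i(q_i(u)-r)\nu_i', \tag{8}$$
where $r$ is arbitrary because $\nu'\perp v$. Along the trajectory, set $v_i=(\pi_i/\sum_k\pi_k)^{1/2}$.

**Lemma 9.** *Along the trajectory, for bounded tangent vectors,*
$$\Lambda=F+O(s^{-\infty}),\qquad D\Lambda(\nu,\nu')=F\langle\phi,\nu\rangle+O(s^{-\infty}). \tag{9}$$
*There is a gauge $\theta(r)\ge r^{-1/2}$ with $\theta(|f|)(\|\phi\|+s^{-2})\ge1$. For semialgebraic networks, $\theta(r)=O(r^{-a})$ near 0 for some $a\in(\frac12,1)$.*

*Proof.* By (6), $\sum_iv_i^2(q_i(u)-F)^2=O(\|w\|^{-2L})$ and $\sum_i\pi_i=1+O(s^{-\infty})$. Together with (8) for $r=F$, this gives (9).

Let $\theta_0$ be a gauge for $\Lambda-F_\infty$ that works on all strata. If $|f|\ge s^{-4}$, then $|\Lambda-F_\infty|\ge c|f|$, so (9) gives $C\theta_0(c|f|)(\|\phi\|+s^{-2})\ge1$. Otherwise $|f|^{-1/2}s^{-2}\ge1$. Take $\theta(r)=C\theta_0(cr)+r^{-1/2}$. □

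The natural energy for the second objective is $f/m+Q_s$, but it can blow up when $m$ drops abruptly. The central step is to cap its slope in $f$ by the gauge.

**Lemma 10.** *Let $\mu=m+s^{-2}$ and $\xi=\|\phi/\mu+\nabla Q_s\|$. Then $Q(u(s))$ converges, and*
$$\int^\infty\mu\min\{\xi,\xi^2\}\,ds<\infty .$$

*Proof.* For a large constant $K$, let
$$\Psi(f,\mu)=\int_0^f\min\{1/\mu,K\theta(|r|)\}\,dr,\qquad W=\Psi(f,\mu)+Q_s(u).$$
Since $f\to0$ and $\theta$ is integrable near 0, we have $\Psi\to0$. So $W$ is bounded.

For $|f|\le1$, a change of $\mu$ changes $\Psi(f,\mu)$ by no more than it changes $\Psi(1,\mu)$, which is monotone and bounded in $s$. Put $\psi=\min\{1/\mu,K\theta(|f|)\}\le s^2$. Lemma 8 then gives
$$\dot W=\langle\psi\phi+\nabla Q_s,\dot u\rangle+\text{an integrable term}.$$

Suppose $\psi=1/\mu$. Since $\dot u=\mu A(\phi/\mu+\nabla Q_s)+O(s^{-2})$, Young's inequality bounds the inner product below by
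$$c\mu\xi^2-Cs^{-4}/\mu\ge c\mu\xi^2-Cs^{-2}.$$

Suppose instead $\psi=K\theta(|f|)<1/\mu$. Lemma 9 gives $\|\phi\|\ge(K-1)\mu$, and then $\psi\|\phi\|\ge K/2$. Thus
$$\dot u=A\phi+O(\|\phi\|/K),\qquad\psi\phi+\nabla Q_s=\psi\big(\phi+O(\|\phi\|/K)\big).$$
For large $K$, the inner product is at least $c\psi\|\phi\|^2\ge c\|\phi\|\ge c\mu\xi$.

In both cases $\dot W\ge c\mu\min\{\xi,\xi^2\}$ up to an integrable term. Hence the integral is finite and $W$ converges. So does $Q(u)$, because $W-Q(u)\to0$. □

*Proof of Theorem 3, positive part.* Apply Proposition 1(c) to the projection $(u,v)\mapsto u$, compatibly with the strata of $\Lambda$, with $\mathcal K$, and with the coordinate hyperplanes. This defines the stratification of $\mathcal K$.

Let $\bar u$ be a limit direction. As the schedule is slow, every time starts an interval on which $\int\mu\,ds=1$. By Lemma 10 and Cauchy-Schwarz, $\int\mu\xi\,ds$ over such an interval tends to 0 as its start tends to infinity. Since $\|\dot u\|=O(\mu\xi+s^{-2})$, the direction moves by $o(1)$ on it. Hence there are times $s_k\to\infty$ along which
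$$u\to\bar u,\qquad\phi/\mu\to-\nabla Q(\bar u). \tag{10}$$

Pass to a subsequence with $v\to\bar v$ and $\zeta_i\to\bar\zeta_i\in\partial q_i(\bar u)$. Then $q_i(\bar u)\ge F_\infty$, with equality when $\bar v_i\ne0$ by (6). As $\phi\to0$, we have $\sum_i\bar v_i^2\bar\zeta_i=LF_\infty\bar u$. So $\bar u\in\mathcal K$, and by (8), $D\Lambda$ vanishes at $(\bar u,\bar v)$.

(i) Let $\nu$ be tangent to the stratum of $\bar u$. By Proposition 1(c), it lifts to a vector $(\nu,\nu')$ tangent to the stratum of $(\bar u,\bar v)$, and this vector is level. Thom's condition gives level vectors $(\nu_k,\nu_k')\to(\nu,\nu')$ at the times $s_k$. By (9), $\langle\phi,\nu_k\rangle=O(s_k^{-\infty})$. Dividing by $\mu\ge s_k^{-2}$ and using (10) gives $\langle\nabla Q(\bar u),\nu\rangle=0$.

(ii) Near $\bar u$ we have $\langle\nabla q_i(w),Xw\rangle=0$ at points of differentiability. Taking limits and convex combinations extends this to all subgradients. Thus $\langle\phi,Xu\rangle=0$ at the times $s_k$ for large $k$, and (10) gives the claim.

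(iii) On a stratum $S$, each coordinate is identically zero or never zero. So $\nu\mapsto u\nu$ is injective on $T_uS$, and the vectors $d_\infty$ that make $u$ critical form a subspace of dimension $p-\dim S$. The definable set of all such pairs $(u,d_\infty)$ therefore has dimension $p$. Its fibres over $d_\infty$ are finite outside a set of dimension less than $p$. Let $E$ be the union of these sets over the strata. The set of limit directions is connected, so if finite it is a single point. □

We turn to Theorem 4(i), where we may assume $0\le\gamma<2$. The next lemma bounds the cumulative effect of replacing $Q_s$ by $Q$, and is the source of the exponent 2.

**Lemma 11.** *Let $\bar g=\sum_jg_j$ and $\kappa=m+\bar g+\int_t^\infty\|G\|^2$. Then $\kappa$ is nonincreasing and $\|Q_s-Q\|_{C^1}=O(\kappa)$. If (3) holds with $\gamma<2$, then $\int^\infty m\kappa\,ds<\infty$.*

*Proof.* The first two claims follow from $g'\le G^2$, equation (4), and Lemma 8. By (2) and Lemma 7,
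$$\bar g(t)\le\frac{m(t)}{m(\tau)}\bar g(\tau)+O(\tau^{-2})\qquad(t\ge\tau). \tag{11}$$
Taking $\tau=R(t)/2$ and using $R(\tau)\le\tau$ gives $\bar g=O(R^{-2})$. Condition (3) reads $m=O((\log s)^\gamma/s)$, so $\bar g=O((\log s)^{-2})$.

Consider the block $2^i\le\log s\le2^{i+1}$. Let $t_i$ and $m_i$ be the values of $t$ and $m$ at its start. On the block, $m\le\min\{m_i,C2^{i\gamma}/s\}$. By (11) with $\tau=t_i$, the integral of $m\bar g$ over it is at most
$$\frac{C4^{-i}}{m_i}\int_0^\infty\min\Big\{m_i,\frac{C2^{i\gamma}}s\Big\}^2ds+\frac{C2^{i(\gamma+1)}}{t_i^2}=O\big(2^{i(\gamma-2)}\big).$$
Here we used $\int_0^\infty\min\{a,b/s\}^2ds=2ab$, and $t_i\ge\exp(2^i)$ for large $i$. These bounds are summable. The remaining terms of $m\kappa$ are $m^2+O(1/t)$, which are integrable in $s$. □

The last lemma shows that the margin converges faster than $1/s$.

**Lemma 12.** *Under the hypotheses of Theorem 4(i), $\int^\infty\|\phi\|^2ds<\infty$, and eventually $|f|\le s^{-1-b}$ for some $b\in(0,1)$.*

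*Proof.* Lemma 8 gives $\dot f\ge c\|\phi\|^2-C(\log s)^4/s^2$, which proves the first claim. By Lemma 9, the same inequality holds with $|f|^{2a}$ in place of $\|\phi\|^2$. Choose $b>0$ with $a(1+b)<1$. Then $\dot f\ge c|f|^{2a}$ at all late times with $|f|\ge s^{-1-b}$.

If $f\ge s^{-1-b}$ at such a time, then $f$ increases forever, contradicting $f\to0$. While $f\le-s^{-1-b}$, the quantity
$$|f|^{1-2a}-s^{(1+b)(2a-1)}$$
is nonpositive. Its derivative is at least $c$, because $(1+b)(2a-1)<1$. So that regime ends in finite time and is never re-entered. □

*Proof of Theorem 4(i).* Now put
$$\mu=m+s^{-1-b/2},\qquad\eta=\phi/\mu+\nabla Q,\qquad U=f/\mu+Q(u)-Q_\infty,$$
where $Q_\infty$ is the limit from Lemma 10. We have $|f|/\mu\le s^{-b/2}\le\mu^{b/4}$, so $U\to0$.

*A second gradient inequality.* Apply Proposition 2 to
$$\Gamma(u,v,y)=y^{-8/b}\log\frac{\Lambda(u,v)}{F_\infty}+Q(u)-Q_\infty$$
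on the products of the strata of $\Lambda$, restricted to $\Lambda>0$, with $(0,1)$. Evaluate along the trajectory at $y=\mu^{b/8}\ge s^{-b/4}$. By (9), $\Gamma=U+O(s^{-\infty})$, and the gradient in $(u,v)$ has norm at most $\|\eta\|+O(s^{-\infty})$. The derivative in $y$ is $O(s^{-b/2}/y)=O(s^{-b/4})$. As in Lemma 9, we obtain a gauge $\theta_1(r)\ge r^{-1/2}$ with
$$\theta_1(|U|)\,(\|\eta\|+s^{-b/4})\ge1. \tag{12}$$

*A decreasing energy.* By Lemmas 8 and 11,
$$\dot u=\mu A\eta+O(\mu\kappa+s^{-1-b/2}),$$
and the error is integrable. It thus suffices to prove $\int\mu\|\eta\|\,ds<\infty$. Young's inequality gives
$$\dot U=\langle\eta,\dot u\rangle-\frac{f\dot\mu}{\mu^2}+O(s^{-\infty})\ge c\mu\|\eta\|^2-C\mu\kappa^2-Cs^{-1-b/2}-\mu^{b/4-1}|\dot\mu| .$$
With this $C$, define
$$E_1=2C\int_s^\infty\mu\kappa^2,\qquad E_2=\frac{2C}b s^{-b/2}+\frac4b\mu^{b/4}=O(s^{-b/5}).$$
Then $V=E_1+E_2-U$ decreases strictly to 0, and $-\dot V\ge c\mu\|\eta\|^2$.

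Define $\theta_2$ near 0 by $\theta_2(E_1(s))=1/\kappa(s)$. It is nonincreasing because $\kappa$ is. It is integrable because $\int_0^{E_1(s)}\theta_2=2C\int_s^\infty\mu\kappa$.

*The length.* Times with $\|\eta\|<\kappa+s^{-b/11}$ contribute a finite amount to $\int\mu\|\eta\|$, by Lemma 11 and (3). At any other late time, one of $|U|,E_1,E_2$ is at least $V/3$.

- If $|U|\ge V/3$, then (12) gives $2\theta_1(V/3)\|\eta\|\ge1$.
- If $E_1\ge V/3$, then $\theta_2(V/3)\|\eta\|\ge\|\eta\|/\kappa\ge1$.
- If $E_2\ge V/3$, then $\|\eta\|\ge\sqrt{E_2}$, so $\theta_1(V/3)\|\eta\|\ge1$.

At all these times,
$$\mu\|\eta\|\le-C\dot V\cdot(\theta_1+\theta_2)(V/3),$$
and the right side is integrable. So $u$ has finite length. By Lemma 12, $\phi\to0$ along a sequence, so the limit lies in $\mathcal K$ by the argument following (10). □

## 4 Examples

**Duplicate neurons.** Consider a fully connected network without biases, with activation $\max\{z,az\}$ for some $a\in[0,1]$. Number the units within each layer. For a hidden unit $k$, let $w_{[k]}$ be the vector of its incoming and outgoing weights. Two units of one layer are *duplicates* if $w_{[k']}=rw_{[k]}\ne0$ with $r>0$. For linear networks ($a=1$) we allow any $r\ne0$.

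Choose $K>\exp(\mathcal L(w(0))/\epsilon)$ and an arbitrarily small $h_*>0$. Set $g(0)=0$, and set $h(0)=h_*K^{j+k}$ on each weight that joins a unit numbered $j$ to a unit numbered $k$.

**Corollary 13.** *With this initialization, Assumption 2, and a slow schedule, no limit direction has a pair of duplicates whose preactivations on the training inputs are all nonzero. In a linear network, every limit direction has exactly one nonzero unit in each hidden layer.*

*Proof.* Here $\beta\ge1$, so by Lemma 6 the exponential factor in $d_\infty$ lies in $[1,K)$. Hence $(d_\infty)_{[k]}<(d_\infty)_{[k']}$ for units $k<k'$ of one layer.

Suppose $k,k'$ are duplicates at $\bar u$ with nonzero preactivations. Near $\bar u$, their activations have equal slopes on each training input. Rotating the pair therefore preserves every $q_i$. In a linear network this holds regardless of the preactivations. The generator of the rotation has $(Xw)_{[k]}=-w_{[k']}$ and $(Xw)_{[k']}=w_{[k]}$, so
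$$\langle d_\infty\bar u,X\bar u\rangle=r\big\langle(d_\infty)_{[k']}-(d_\infty)_{[k]},\ \bar u_{[k]}^2\big\rangle\ne0 .$$
This contradicts Theorem 3(ii).

For a linear network $W_L\cdots W_1x$, the KKT conditions read $W_l=b_la_{l-1}^\top$. Here $a_0$ is a linear combination of the inputs, $a_l=W_la_{l-1}$, and $b_l=(W_L\cdots W_{l+1})^\top$. Thus $a_l=\|a_{l-1}\|^2b_l$, so $w_{[k]}$ is $(b_l)_k$ times a vector independent of $k$. All nonzero units of a layer are therefore duplicates, so there is at most one. There is at least one because the margin is positive. □

By contrast, gradient flow on a linear network commutes with rotations of the hidden layers. From an isotropic Gaussian initialization, if it reaches $\mathcal L<\ell(0)$, its limit direction almost surely uses every unit.

**A network with two parameters.** Take the network of Theorem 4(ii), with $\epsilon=1$, $w(0)>0$, $g(0)=0$, and $h(0)\in[\frac13,3]^2$. Then $\mathcal L(w(0))<\ell(0)\le1$, and Lemma 6 gives
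$$1\le\beta\le2,\qquad\int_0^\infty\|G\|^2<1,\qquad0\le g<1,\qquad h(0)\le d\le e\,h(0).$$
Here $M=\|w\|^2$ and $4\lambda M\le M'\le8\lambda M$. So for $t\ge3$,
$$\lambda\asymp\frac1{t\log t},\qquad \|G\|^2\asymp\frac1{t^2\log t},$$
with constants depending only on $\|w(0)\|$. The direction is determined by $z=\log(w_1/w_2)$, which obeys
$$z'=2\lambda(\beta_1-\beta_2)=\frac{2\lambda m\,(d_1-d_2)}{\beta_1+\beta_2}. \tag{13}$$

*Proof of Theorem 3, negative part.* Take $h(0)=(3,1)$ and $\|w(0)\|=1$, so that $(d_\infty)_1>(d_\infty)_2$. If the schedule is not slow, then by (13), $z$ converges to within a fixed distance of $z(0)$. Varying $z(0)$ gives infinitely many limit directions in the open positive quadrant.

The set $\mathcal K$ is the whole circle, rotation is a symmetry, and $Q$ has no critical point in that quadrant. So (ii) fails. Part (i) fails too, because a stratification of the circle has only finitely many points outside its open arcs. □

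For the oscillation we make the two components of $d_\infty$ equal. By (4), the coordinate that recently had the larger gradient then gets the smaller learning rate. The schedule preserves this disadvantage until the coordinates have exchanged roles, and then refreshes the averages.

*Proof of Theorem 4(ii).* Take $w(0)=(e^2,1)$, and choose $\sigma\in(0,1)$ with $\gamma(1-\sigma)\ge2+2\sigma$.

*The schedule.* Let $t_1$ be large, and set $\rho=0$ on $[0,t_1)$. Given $t_k$ and $R_k=R(t_k)$, define
$$\log\log t_{k+1}=R_k^\gamma e^{R_k},\qquad1-\rho=t_{k+1}^{-\sigma}\ \text{ on }[t_k,t_{k+1}).$$
Then $\rho$ is nondecreasing, and $R$ grows by at least $t_k^{1-\sigma}/2$ on $[t_k/2,t_k]$. On $[t_k,t_{k+1}]$,
$$m\le e^{-R_k}\le\frac{(\log\log\log t_{k+1})^\gamma}{\log\log t_{k+1}} .$$
The function on the right is eventually decreasing in its argument, so (3) holds.

*The initialization.* Let $h(0)=(1,\vartheta)$. The difference $(d_\infty)_1-(d_\infty)_2$ is positive at $\vartheta=\frac13$ and negative at $\vartheta=3$. It is continuous in $\vartheta$, since $d(t)$ is continuous in $\vartheta$ and converges uniformly by (4) and (11). Fix $\vartheta$ at which it vanishes.

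Let $\Delta=g_1-g_2$. By (4) and the monotonicity of $\rho$,
$$\log\frac{d_1}{d_2}=-\log\frac{1+g_1}{1+g_2}+O(1-\rho(t)).$$
So (13) becomes
$$z'=\frac{-B\,m\,\Delta+O(1-\rho)}{t\log t}\quad(t\ge3),\qquad\text{with }B(t)\asymp1. \tag{14}$$
All constants here are independent of $t_1$ and $\vartheta$. Also, $\Delta$ satisfies (2) with $G^2$ replaced by $G_1^2-G_2^2=\|G\|^2\tanh z$.

*The oscillation.* We show by induction that $(-1)^{k+1}z\ge1$ on $[t_k/2,t_k]$. On $[0,t_1]$, equation (13) gives $|z'|\le3e\cdot e^{-\|w(0)\|^2}e^{-t}$. Since $z(0)=2$, the claim holds for $k=1$.

Suppose $z\ge1$ on $[t_k/2,t_k]$; the other sign is handled identically. By (2) on that interval,
$$\Delta(t_k)\ge\frac c{t_k^2\log t_k}-\exp(-t_k^{1-\sigma}/2)\ge t_k^{-2-\sigma}.$$
On $[t_k,t_{k+1}]$, formula (2) gives $\Delta=e^{R_k}m\,\Delta(t_k)+O(t_{k+1}^{-\sigma})$. Hence, by (14),
$$z'\le\frac{-c\,e^{R_k}m^2\,t_k^{-2-\sigma}+Ct_{k+1}^{-\sigma}}{t\log t}.$$
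The positive term has integral at most 1 over this interval. On the subinterval $[t_k,t_{k+1}^\sigma]$ we have $m\ge e^{-R_k-1}$, and the integral of $1/(t\log t)$ is at least $\frac12R_k^\gamma e^{R_k}$. The negative term therefore lowers $z$ there by at least
$$cR_k^\gamma\,t_k^{-2-\sigma}\ge ct_k^\sigma .$$

Finally, $|z(t_k)|\le C\log\log t_k$ by (13). Thus $z\le-ct_k^\sigma\le-1$ on $[t_{k+1}/2,t_{k+1}]$, provided $t_1$ was large enough. This completes the induction, and shows that $\liminf z=-\infty$ and $\limsup z=+\infty$. □

## 5 Conclusion

The condition $\int(1-\rho)=\infty$ fixes the margin problem of AdaDelta, but it guarantees neither the same choice among KKT points as gradient flow nor convergence to one of them. Theorem 3 says exactly which shared schedules impose a second objective. Theorem 4 shows that on semialgebraic networks, the guarantee of convergence ends at $\gamma=2$.

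These are asymptotic statements about the flow. They are nontrivial only when $h(0)\ne g(0)$, and the effects unfold on the time scale $\log\log t$, so we do not claim that they are visible in ordinary training runs.

Several questions remain. We have not decided the endpoint $\gamma=2$. We prove stationarity for $Q$, rather than local maximality. We also do not know whether $d_\infty\notin E$ holds for almost every initialization, or whether the results extend to the discrete algorithm.
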